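# How Many Classifiers Can Be Robust? Intrinsic Robustness from the Jacobian Spectrum of a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) bounded the robustness of imperfect classifiers through the Lipschitz constant of a conditional generative model, and found trained models far below their bound. Such a bound describes the best possible error region. It leaves open how many error regions, or how many tasks, can be robust. We answer this question in terms of the singular values $\sigma_j$ of the generator's Jacobian, with no dependence on the latent or image dimension.

First, at every scale $\tau$, a single code carrying $\mathbb E\sum_j(\sigma_j^2/\tau^2-1)_+$ nats beyond the class label predicts every 1-Lipschitz function of the image to within $\sqrt2\tau$ in root mean square. Classifiers whose errors this code cannot locate lose robust accuracy exponentially in $\epsilon/\tau$. The information cost is optimal, up to constants and a rescaling of $\tau$, for every prescribed spectrum.

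Second, for an $L$-Lipschitz generator whose Jacobian has Frobenius norm at most $L\sqrt r$, all error regions that are robust at radius $\epsilon\le L$ are close to linear threshold sets in $(C_0r)^{L^2/\epsilon^2}$ fixed features. The exponent is sharp.

## 1 Introduction

Concentration of measure makes adversarial examples unavoidable on many high-dimensional distributions (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019). To test whether images are among them, Zhang et al. (2020) modeled each class as the image of a Gaussian under a generator with local Lipschitz constant $L$. They proved that class-wise risk $\alpha$ forces adversarial risk of essentially $\Phi(\Phi^{-1}(\alpha)+\epsilon/L)$. In their experiments $\epsilon$ is well below $L$, so this bound permits far more robustness than training achieves. They asked whether better training or some other limitation accounts for the difference.

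A Lipschitz constant measures one direction, and the extremal error region is a half-space orthogonal to it. A learner, however, does not choose where it errs, and a practitioner does not choose the task to suit the geometry. We therefore need to know how large the collection of robust sets is.

The experiments of Zhang et al. suggest where to look. They estimate $L$ from difference quotients in random latent directions. For a linear map $J$ on $\mathbb R^d$, the mean square of such a quotient is $\|J\|_F^2/d$, which involves the whole spectrum. We show that the whole spectrum controls the number of robust sets, even when the singular directions change arbitrarily from point to point. Our contributions are:

- We prove that every generated distribution satisfies a Poincaré inequality at any chosen scale after conditioning on a short code (Theorem 4.4). No Lipschitz constant is assumed.
- We derive intrinsic robustness bounds that remain strong for $\epsilon\ll L$. In particular, only a limited number of classifiers with independent errors can be robust (Theorem 4.5 and Corollary 4.6).
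- We prove a dimension-free bound on the number of slowly varying functions of the data, in which an effective rank replaces the latent dimension (Theorem 4.7).
- We construct generators showing that the information cost, the count of classifiers and the exponent are all tight (Section 5).

**Notation.** We write $\nu_d$ for the standard Gaussian measure on $\mathbb R^d$, $\Phi$ for its one-dimensional distribution function, and $G$ for standard Gaussian noise. The Euclidean norm is $|\cdot|$. A matrix $A$ has singular values $s_1(A)\ge s_2(A)\ge\cdots$, and operator, Frobenius and nuclear norms $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Mutual information $I$ and differential entropy $h$ are in nats. $C_b^1$ consists of the bounded $C^1$ functions with bounded gradient.

## 2 Related Work

Fawzi et al. (2018) introduced robustness bounds for generated data, and Zhang et al. (2020) extended them to conditional models. Prescott et al. (2021) improved empirical estimates of concentration, and Zhang and Evans (2022) restricted the admissible error regions using label uncertainty. These works study one optimal set. We describe all robust sets at once, which also bounds the supply of robust features in the spirit of Ilyas et al. (2019).

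The closest predecessors of Theorem 4.4 are measure decompositions. Eldan (2020) and El Alaoui and Montanari (2022) split a measure, at small information cost, into components with small average covariance. This controls linear functions only. Austin (2018) obtains concentrated components in Hamming space at a cost governed by total correlation. Zahm et al. (2020) condition on a fixed latent subspace, which cannot follow rotating singular directions. Our selection of features is a variant of the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012).

The closest predecessor of Theorem 4.7 is the contraction principle of Milman (2018). For integer $k$, it bounds by $\binom{d+k}{k}$ the number of Laplacian eigenvalues up to $k/L^2$ of an $L$-Lipschitz image of $\nu_d$. We remove the dependence on $d$. Our radial normalization of eigenfunctions is borrowed from Lee et al. (2014).

Both theorems use a known vector-valued isoperimetric inequality, Lemma 4.2. It is the Brenier rearrangement inequality of *Synthetic Geometry of Measure-Valued Maps* (arXiv:2612.50625, Theorem B), and it extends the multi-bubble inequality of Milman and Neeman (2022). We claim no novelty for it, and prove the form we need in Appendix B.

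## 3 Preliminaries

Following Zhang et al. (2020), a conditional generative model $\{(g_i,p_i)\}_{i\in[K]}$ draws a class $C\sim p$ and an independent $Z\sim\nu_d$, and outputs $X=g_C(Z)\in\mathbb R^n$. Let $\mu$ be the law of $X$. Fix a ground truth $f^*$, whose labels need not be the $K$ classes of the generator. A classifier $f$ has error region $E_f=\{x:f(x)\ne f^*(x)\}$, assumed Borel.

**Definition 3.1.** The risk, the adversarial risk, and the intrinsic robustness of a family $\mathcal F$ are
$$\mathrm{Risk}(f)=\mu(E_f),\qquad \mathrm{AdvRisk}^\epsilon(f)=\Pr[\exists x'\in E_f:|x'-X|\le\epsilon],$$
$$\mathrm{Rob}^\epsilon(\mathcal F)=1-\inf_{f\in\mathcal F}\mathrm{AdvRisk}^\epsilon(f).$$
We call $1-\mathrm{AdvRisk}^\epsilon(f)$ the robust accuracy of $f$. For a random variable $Y$, put $\mathrm{Risk}(f\mid Y)=\Pr[X\in E_f\mid Y]$.

**Definition 3.2.** Let $J=\nabla g_C(Z)$ and $\sigma_j=s_j(J)$. The *excess energy* at scale $\tau>0$ is
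$$D(\tau)=\mathbb E\sum_j\Big(\frac{\sigma_j^2}{\tau^2}-1\Big)_+\le\frac{\mathbb E\|J\|_F^2}{\tau^2}.$$

This is an average over sampled latent points and requires no maximization over a neighborhood.

For Lipschitz $\varphi:\mathbb R^n\to\mathbb R$, let $|\nabla\varphi|(x)$ be the limit of its Lipschitz constants on balls shrinking to $x$. Put $\mathcal Q(\varphi)=\mathbb E|\nabla\varphi|^2(X)$.

## 4 Main Theoretical Results

We assume only the following about the generator, until Theorem 4.7.

**Condition 4.1.** Each $g_i$ is locally Lipschitz, and $\mathbb E\|J\|_F^2<\infty$.

For a square-integrable $V\in\mathbb R^m$, let $w(V)=\sup\mathbb E\langle V,G\rangle$, where the supremum is over all couplings of $V$ with $G\sim\nu_m$.

**Lemma 4.2 (Brenier rearrangement).** If $H:\mathbb R^d\to\mathbb R^m$ is locally Lipschitz and $\mathbb E\|\nabla H(Z)\|_F^2<\infty$, then $w(H(Z))\le\mathbb E\|\nabla H(Z)\|_*$.

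We convert it into a bound on information.

**Lemma 4.3.** For such $H$ and independent noise $G$,
$$I(Z;H(Z)+G)\le\mathbb E\sum_j\Big(\sqrt{1+s_j(\nabla H(Z))^2}-1\Big)\le \mathbb E\|\nabla H(Z)\|_*.$$

The singular values are taken before the expectation, so the bound is unaffected by rotation of the singular directions. This leads to our first main result.

**Theorem 4.4.** For every $\tau>0$ there is a finite or countable family $F=(F_1,F_2,\dots)$ of functions in $C_b^1(\mathbb R^n)$ with the following property. For independent noise $G$, the code $Y=(C,F(X)+G)$ satisfies
$$I(X;Y\mid C)\le D(\tau),\tag{1}$$
and, for every Lipschitz $\varphi$,
$$\mathbb E\,\mathrm{Var}(\varphi(X)\mid Y)\le2\tau^2\mathcal Q(\varphi).\tag{2}$$

The code depends only on the generative model and on $\tau$. It need not allow any approximate reconstruction of the image. For example, $g(z)=\tau z$ has $D(\tau)=0$, although two samples are about $\tau\sqrt{2d}$ apart.

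The values of $Y$ act as refined class labels. Zhang et al. consider classifiers with risk at least $\alpha$ on every class, and the next theorem treats the corresponding family for $Y$.

**Theorem 4.5.** Let $Y$ be as in Theorem 4.4, let $\alpha>0$, and let $\mathcal F_{\alpha,\delta}=\{f:\Pr[\mathrm{Risk}(f\mid Y)<\alpha]\le\delta\}$. Then, for every $\epsilon>0$,
$$\mathrm{Rob}^\epsilon(\mathcal F_{\alpha,\delta})\le\delta+\operatorname{sech}^2\Big(\frac\epsilon\tau\sqrt{\frac\alpha2}\Big).$$

A short code cannot locate many unrelated error regions. This gives a bound that does not mention $Y$.

**Corollary 4.6.** Let $f_1,\dots,f_m$ have risk at least $\alpha$. Let $\mathrm{TC}$ be the total correlation of their error indicators, that is, the sum of their entropies minus their joint entropy. For every $\tau>0$,
$$\frac1m\sum_{t=1}^m\big(1-\mathrm{AdvRisk}^\epsilon(f_t)\big)\le\operatorname{sech}^2\Big(\frac{\epsilon\sqrt\alpha}{2\tau}\Big)+\frac{8\,(D(\tau)+\log K+\mathrm{TC})}{\alpha m}.$$

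**Remark.** Suppose the errors are independent and $m\ge2$. Taking $\tau=\epsilon\sqrt\alpha/\log m$ bounds the average robust accuracy by
$$\frac4m+\frac{8\log K}{\alpha m}+\frac{8\,\mathbb E\|J\|_F^2\log^2m}{\alpha^2\epsilon^2m}.$$
This tends to zero at every fixed radius. When $\epsilon\ll L$, the Lipschitz bound allows each of the same classifiers robust accuracy close to $1-\alpha$.

Our second main result replaces the code by a linear feature space. It uses both the Lipschitz constant and the norm that random directions measure.

**Theorem 4.7.** Suppose $\|J\|\le L$ and $\|J\|_F^2\le rL^2$ almost surely, where $r\ge1$. For every real $k\ge1$ there is a subspace $\mathcal V\subset L^2(\mu)$ with
$$\dim\mathcal V\le K(C_0r)^k$$
such that, for every Lipschitz $\varphi$,
$$\min_{v\in\mathcal V}\|\varphi-v\|_{L^2(\mu)}^2\le\frac{L^2}{k}\mathcal Q(\varphi).\tag{3}$$
Here $C_0$ is an absolute constant. The proof gives $C_0=4\cdot10^8$.

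**Corollary 4.8.** Take $k=\max(1,L^2/\epsilon^2)$. For every classifier with $\mathrm{AdvRisk}^\epsilon(f)-\mathrm{Risk}(f)\le\eta$, there is $v\in\mathcal V$ with $\mu(E_f\,\triangle\,\{v>1/2\})\le16\eta$.

**Remark.** The corollary applies to any set whose $\epsilon$-expansion adds mass at most $\eta$, such as one class of a robust binary task. By the VC bound for linear thresholds, a learner who knows the generative model reaches expected error $16\eta+\delta$ on every such task from $O(\dim\mathcal V/\delta^2)$ labels. This number depends on neither $d$ nor $n$.

The proofs are in Appendix A.

## 5 Tightness of the Bounds

### 5.1 A Star-shaped Generator

Index the latent and image coordinates by $a\in\{0,1\}^m$. Let $a(z)$ be the index of the largest coordinate of $z$, and let $\Delta(z)$ be the gap between the two largest coordinates. Define
$$g_{m,\sigma}(z)=\frac{\sigma\Delta(z)}{\sqrt2}\,e_{a(z)}.$$
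This map is continuous and piecewise linear. Almost everywhere its Jacobian has rank one and norm $\sigma$. By symmetry, $a(Z)$ is uniform and independent of $\Delta(Z)$.

Let $M=\max_aZ_a$. Shifting the winning coordinate by $u$ gives
$$\Pr[\Delta>u]=\mathbb E\,e^{-uM-u^2/2}\ge1-u\sqrt{2m\log2}-u^2/2.$$
In particular,
$$\Pr[\Delta>1/(10\sqrt m)]\ge7/8.\tag{4}$$

### 5.2 Matching Lower Bounds

**Theorem 5.1.** Fix $\tau>0$ and a finite sequence $\bar\sigma_1\ge\bar\sigma_2\ge\cdots$, extended by zeros. Put $\bar D(t)=\sum_j(\bar\sigma_j^2/t^2-1)_+$. There is a generator with $K=1$ and $\sigma_j\le\bar\sigma_j$ almost surely for which the following hold.

(a) Every random variable $Y$ satisfying (2) has $I(X;Y)\ge\bar D(80\tau)/8$.

(b) For $\epsilon=4\tau$, at least $\bar D(20\epsilon)$ classifiers have independent errors, risk $1/2$, and robust accuracy at least $7/16$.

For comparison, Theorem 4.4 uses at most $\bar D(\tau)$ nats. Corollary 4.6, applied at scale $\epsilon/6$, allows at most $42\bar D(\epsilon/6)$ classifiers as in (b).

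*Proof.* Take the product of the maps $g_{m_j,\bar\sigma_j}$ with $m_j=\lfloor\bar\sigma_j^2/(80\tau)^2\rfloor$, omitting blocks with $m_j=0$. The winning indices consist of $\sum_jm_j\ge\bar D(80\tau)$ independent fair bits, all determined by $X$.

For bit $b$ of block $j$, define on that block
$$\varphi(x)=\frac1{\sqrt2}\Big(\max_{a:a_b=1}x_a-\max_{a:a_b=0}x_a\Big).$$
This function is 1-Lipschitz. It satisfies $\varphi(X)=\pm\bar\sigma_j\Delta/2$, with the sign given by the bit. By (4), $|\varphi(X)|>4\tau$ with probability at least $7/8$. The error regions $\{\varphi>0\}$ therefore prove (b).

If (2) holds, Chebyshev's inequality shows that the sign of $\mathbb E[\varphi(X)\mid Y]$ misses the bit with probability at most $1/8+1/8$. By Fano's inequality, $Y$ carries more than $1/8$ nats about that bit. Summing over the independent bits proves (a). ∎

A linear generator of rank one needs only $\log(\sigma/\tau)$ nats. Nonlinearity thus raises the cost exponentially, even when the singular values are constant.

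**Proposition 5.2.** In Theorem 4.7, take $K=1$. For integers $r\ge1$ and $j<k$, some generator requires $\dim\mathcal V\ge r^j/j!$. For $r=1$, some generator requires $\dim\mathcal V\ge2^{\lfloor k/229\rfloor}$.

*Proof.* Suppose $\mathcal Q(\varphi)<(k/L^2)\|\varphi\|^2$ for all nonzero $\varphi$ in a subspace. By (3), none of these functions is orthogonal to $\mathcal V$. So $\dim\mathcal V$ is at least the dimension of the subspace.

For $g(z)=Lz$ on $\mathbb R^r$, use Lipschitz approximations of the $\binom{r+j}{j}$ Hermite polynomials of degree at most $j$.

For $g_{m,L}$ with $m=\lfloor k/229\rfloor\ge1$, use the span of the $2^m$ functions $(x_a-\kappa)_+$, whose supports on the star are disjoint. As $\kappa\downarrow0$, the ratio $\mathcal Q(\varphi)/\|\varphi\|^2$ on this span tends to $1/\mathbb E|X|^2$. By (4), this is less than $229m/L^2$. If $m=0$, use the constants. ∎

## 6 Conclusions

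The Lipschitz constant of a generator limits the robustness of the best error region. The rest of the Jacobian spectrum limits how many regions can be robust, and we have determined this limit up to constants. A permissive intrinsic robustness bound is therefore compatible with poor robustness for almost all classifiers in a large family with unrelated errors.

Our codes and feature spaces are existential, and we have not measured how much of the observed gap they explain. Inequality (2) averages over $Y$ for a function fixed in advance. We do not know whether the conditional laws can be made individually concentrated at the same information cost.

## Appendix A: Proofs of the Main Theorems

It suffices to prove (2) and (3) for $\varphi\in C_b^1$. The Lipschitz case follows by truncation, mollification and dominated convergence.

We also use functions of the distance to a nonempty set $E$. Put $\rho(x)=\min(\mathrm{dist}(x,E),\epsilon)$ and let $\psi\in C^1[0,\epsilon]$. Then (2) and (3) hold for $\varphi=\psi\circ\rho$ with $\mathcal Q(\varphi)$ replaced by
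$$\mathbb E\big[\psi'(\rho(X))^2;\ 0<\rho(X)<\epsilon\big].\tag{5}$$
To see this, clip $\rho$ to $[\kappa,\epsilon-\kappa]$. The resulting functions have energy at most (5), and they converge uniformly to $\varphi$ as $\kappa\downarrow0$.

### A.1 Proof of Lemma 4.3

Let $V=H(Z)+G\in\mathbb R^m$, so that $I(Z;V)=h(V)-h(G)$. Talagrand's (1996) inequality states that $W_2^2(V,\nu_m)\le2\,\mathrm{KL}(V\|\nu_m)$. Expanding both sides gives
$$\mathbb E|V|^2+m-2w(V)\le\mathbb E|V|^2-m-2I(Z;V).$$
Hence $I(Z;V)\le w(V)-m$.

As a function of the Gaussian vector $(Z,G)$, the variable $V$ has Jacobian $[\nabla H,\ \mathrm{Id}_m]$. Its nuclear norm is $\sum_{j\le m}\sqrt{1+s_j(\nabla H)^2}$, so Lemma 4.2 gives the first inequality. The second follows from $\sqrt{1+s^2}-1\le s$. ∎

### A.2 Proof of Theorem 4.4

For a finite tuple $F$ of $C_b^1$ functions, put
$$\mathcal I(F)=I(X;F(X)+G\mid C),\qquad c(F)=\sum_j\mathcal Q(F_j).$$

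**Step 1: a bound for all tuples.** We claim that
$$\mathcal I(F)\le\tfrac12\tau^2c(F)+\tfrac12D(\tau).\tag{6}$$
Let $U=\nabla F(X)$ and $\theta(s)=\sqrt{1+s^2}-1$. The function $t\mapsto\theta(e^t)$ is convex and increasing. Horn's inequality for singular values of products (Horn and Johnson, 1991, Theorem 3.3.14) therefore gives
$$\sum_j\theta(s_j(UJ))\le\sum_j\theta(s_j(U)\sigma_j).$$
For scalars $u,\sigma\ge0$ and $R=\max(1,\sigma^2/\tau^2)$, the AM–GM inequality gives
$$\theta(u\sigma)\le\frac12\Big(R+\frac{1+u^2\sigma^2}{R}\Big)-1\le\frac{R-1}2+\frac{\tau^2u^2}2.$$
Apply Lemma 4.3 to each $F\circ g_i$ and average over the classes. This proves (6).

**Step 2: choosing the features.** Let $\Gamma(F)=\mathcal I(F)-\tau^2c(F)$. By (6), $\Gamma$ is bounded above.

Start from the empty tuple $F^0$. Choose a finite extension $F^t$ of $F^{t-1}$, possibly the trivial one, such that $\Gamma(F^t)\ge\Gamma(F^{t-1})$ and $\Gamma(F^t)$ is within $2^{-t}$ of the supremum over all such extensions. Let $F$ be the union of these tuples. Let $Y^t$ and $Y$ be the corresponding codes, built from the same noise.

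Since $\Gamma(F^t)\ge0$, inequality (6) gives
$$\mathcal I(F^t)\le\tfrac12\mathcal I(F^t)+\tfrac12D(\tau).$$
Thus $\mathcal I(F^t)\le D(\tau)$. Mutual information is continuous along increasing $\sigma$-fields, which proves (1).

**Step 3: no further feature helps.** Fix $\varphi\in C_b^1$ and $s>0$. Let $V_s=s\varphi(X)+G'$ with fresh scalar noise $G'$. Appending $s\varphi$ to $F^t$ increases $\Gamma$ by at most $2^{-t}$. By the chain rule,
$$h(V_s\mid Y^t)-h(G')\le\tau^2s^2\mathcal Q(\varphi)+2^{-t}.$$
Conditioning on $Y$ in place of $Y^t$ can only decrease the left side. Letting $t\to\infty$ gives
$$I(X;V_s\mid Y)\le\tau^2s^2\mathcal Q(\varphi).$$
For bounded $\xi$, we have $I(\xi;s\xi+G')/s^2\to\mathrm{Var}(\xi)/2$ as $s\to0$ (Guo et al., 2005). Apply this conditionally on $Y$. Fatou's lemma then gives (2). ∎

### A.3 Proofs of Theorem 4.5 and Corollary 4.6

We may assume $\delta<1$. Fix $f\in\mathcal F_{\alpha,\delta}$, so that $E=E_f$ is nonempty. Put $\lambda=\sqrt{\alpha/2}/\tau$ and $\varphi=\sinh(\lambda\rho)$. Let $\pi=\Pr[\rho(X)=\epsilon]$, which is at least the robust accuracy of $f$.

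Since $\varphi$ vanishes on $E$, Cauchy–Schwarz gives
$$\mathrm{Var}(\varphi\mid Y)\ge\mathrm{Risk}(f\mid Y)\,\mathbb E[\varphi^2\mid Y].$$
Combine this with (2) and (5), using $2\tau^2\lambda^2=\alpha$:
$$\alpha\big(\mathbb E\varphi^2-\delta\sinh^2(\lambda\epsilon)\big)\le\alpha\,\mathbb E[\cosh^2(\lambda\rho);\ 0<\rho<\epsilon].$$
As $\cosh^2-\sinh^2=1$, it follows that
$$(\pi-\delta)\sinh^2(\lambda\epsilon)\le\Pr[0<\rho<\epsilon]\le1-\pi.$$
Therefore $\pi\le\delta+\operatorname{sech}^2(\lambda\epsilon)$, proving Theorem 4.5.

For the corollary, let $B_t=\mathbf 1\{X\in E_{f_t}\}$ and $\delta_t=\Pr[\mathrm{Risk}(f_t\mid Y)<\alpha/2]$. The Bernoulli divergence satisfies $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$. Hence
$$I(B_t;Y)=\mathbb E\,\mathrm{kl}\big(\mathrm{Risk}(f_t\mid Y)\,\|\,\mathrm{Risk}(f_t)\big)\ge\alpha\delta_t/8.$$
Subadditivity of conditional entropy gives
$$\sum_tI(B_t;Y)\le I(X;Y)+\mathrm{TC}\le D(\tau)+\log K+\mathrm{TC}.$$
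Apply Theorem 4.5 to each $f_t\in\mathcal F_{\alpha/2,\delta_t}$ and average. ∎

### A.4 Proofs of Theorem 4.7 and Corollary 4.8

First let $K=1$ and put $\lambda=k/L^2$. The main task is the following claim.

> If $\mathcal Q(\varphi)<\lambda\|\varphi\|_2^2$ for all nonzero $\varphi$ in an $N$-dimensional subspace of $C_b^1$, then $N\le(C_0r)^k$.

**Step 1: hypercontractivity.** Replace $X$ by $g(Z)+\kappa Z'$, with independent $Z'\sim\nu_n$. The bounds on $\|J\|^2$ and $\|J\|_F^2$ increase by $\kappa^2$ and $n\kappa^2$. The strict inequality in the claim persists for small $\kappa$, with the adjusted constants. Letting $\kappa\to0$ at the end, we may assume that $\mu$ has a smooth positive density.

The closure of $\mathcal Q$ is then a Dirichlet form, with a symmetric Markov semigroup $P_t$. The Gaussian logarithmic Sobolev inequality gives $\mathrm{Ent}_\mu(\varphi^2)\le2L^2\mathcal Q(\varphi)$. By Gross (1975), $P_t$ is a contraction from $L^2$ to $L^p$ when $p-1=e^{2t/L^2}$.

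Let $\varphi$ lie in the spectral subspace of $\mathcal Q$ for $[0,\lambda]$. Then $\varphi=P_t\varphi'$ with $\|\varphi'\|_2\le e^{\lambda t}\|\varphi\|_2$, so
$$\|\varphi\|_p\le(p-1)^{k/2}\|\varphi\|_2\qquad(p\ge2).\tag{7}$$
By the min–max principle, this subspace contains orthonormal functions $\varphi_1,\dots,\varphi_N$. Put $\Psi=(\varphi_1,\dots,\varphi_N)/\sqrt N$. Then $\mathbb E|\Psi|^2=1$ and $\mathbb E\|\nabla\Psi\|_F^2\le\lambda$.

Set $p=e^{-2}(N/72)^{1/k}$. We may assume $p\ge5$, since otherwise the claim already holds. For every unit vector $u$, (7) and Markov's inequality give
$$\Pr\big[\langle\Psi(X),u\rangle>1/\sqrt{72}\big]\le(72p^k/N)^{p/2}=e^{-kp}.\tag{8}$$

**Step 2: an upper bound on information.** Choose a $C^1$ function $\chi$ with $\chi=0$ on $[0,1/3]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$. For $t>0$ define
$$R_t(y)=\chi\Big(\frac{|y|}{\sqrt t}\Big)\frac y{|y|},\qquad s=\sqrt{32kp},\qquad Y_t=sR_t(\Psi(X))+G.$$
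The radial and tangential derivatives of $R_t$ are both at most $2/|y|$, and both vanish when $t\ge9|y|^2$. Thus $\int_0^\infty\|\nabla R_t(y)\|\,dt\le18|y|$.

Lemma 4.3 and the inequality $\|UJ\|_*\le\|U\|_F\|J\|_F$ yield
$$\int_0^\infty I(X;Y_t)\,dt\le18sL\sqrt r\;\mathbb E\big[|\Psi|\,\|\nabla\Psi\|_F\big]\le18s\sqrt{rk}.\tag{9}$$
The first inequality holds directly for $\Psi\in C_b^1$. It extends to our $\Psi$ by approximation in the form norm, lower semicontinuity of mutual information, and Fatou's lemma.

**Step 3: a lower bound on information.** Let $t\ge1/2$, and fix $x$ with $|\Psi(x)|^2\ge t$. Put $u=\Psi(x)/|\Psi(x)|$ and $A=\{y:\langle y,u\rangle>3s/4\}$. Given $X=x$, we have $Y_t=su+G$, so $A$ has conditional probability at least $1/2$.

Unconditionally, $Y_t\in A$ requires one of two events:

- $\langle G,u\rangle>s/4$, which has probability at most $e^{-kp}$.
- $\langle R_t(\Psi(X)),u\rangle>1/2$. This forces $\langle\Psi(X),u\rangle>|\Psi(X)|/2>\sqrt t/6$, which has probability at most $e^{-kp}$ by (8).

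For any laws $P,Q$, we have $\mathrm{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$. So the conditional law of $Y_t$ given $X=x$ has divergence at least
$$\tfrac12(kp-\log2)-\log2\ge kp/4$$
from the law of $Y_t$. Averaging over $x$ and integrating over $t$ gives
$$\int_0^\infty I(X;Y_t)\,dt\ge\frac{kp}4\int_{1/2}^\infty\Pr[|\Psi|^2\ge t]\,dt\ge\frac{kp}8.$$
Comparison with (9) shows that $p\le32\cdot144^2\,r$. Hence $N=72(e^2p)^k\le(4\cdot10^8r)^k$, proving the claim.

**Step 4: the feature space.** Return to the original $\mu$. Complete $C_b^1$, modulo null elements, under the squared norm $\|\varphi\|_2^2+\mathcal Q(\varphi)/\lambda$. On this Hilbert space, the form $\|\varphi\|_2^2$ is represented by an operator $0\preceq T\preceq\mathrm{Id}$. Let $\mathcal H_1$ be its spectral subspace for $(1/2,1]$.

Nonzero elements of $\mathcal H_1$ satisfy $\mathcal Q(\varphi)<\lambda\|\varphi\|_2^2$. Any finite-dimensional subspace of $\mathcal H_1$ can be perturbed into $C_b^1$ while keeping this strict inequality. By the claim, $\dim\mathcal H_1\le(C_0r)^k$.

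Write $\varphi=\varphi'+\varphi''$ with $\varphi'\in\mathcal H_1$ and $\varphi''\perp\mathcal H_1$. The two parts are orthogonal for both forms, so
$$\|\varphi''\|_2^2\le\mathcal Q(\varphi'')/\lambda\le\mathcal Q(\varphi)/\lambda.$$
Taking $\mathcal V$ to be the image of $\mathcal H_1$ in $L^2(\mu)$ proves (3).

For general $K$, construct a space $\mathcal V_i$ for each class and set $\mathcal V=\{\mathbb E[v_C(X)\mid X]:v_i\in\mathcal V_i\}$. Jensen's inequality preserves (3). This proves Theorem 4.7.

For the corollary, we may assume $E_f\neq\emptyset$. Take $\varphi=1-\rho/\epsilon$. It differs from $\mathbf 1_{E_f}$ on a set of measure at most $\eta$, and (5) is at most $\eta/\epsilon^2$. Hence some $v\in\mathcal V$ has $\|\mathbf 1_{E_f}-v\|_2\le2\sqrt\eta$. Chebyshev's inequality finishes the proof. ∎

## Appendix B: Proof of Lemma 4.2

The argument uses Hörmander's (1965) $L^2$ method, in a real form similar to that of Berndtsson and Sibony (2002), followed by a heat flow in the manner of Bakry and Ledoux (1996). Step 3 is related to the stability of flat partitions (Milman and Xu, 2025).

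In Steps 1–3, expectations are over $x\sim\nu_q$, whose density is $\gamma$. Let $\delta_a=x_a-\partial_a$ be the adjoint of $\partial_a$, so that $\partial_a\delta_b=\delta_b\partial_a+\mathbf 1_{a=b}$. For a matrix field $\Omega$, put $(\delta\Omega)_i=\sum_a\delta_a\Omega_{ia}$.

**Step 1: an $L^2$ estimate.** Let $\psi$ be smooth, with bounded derivatives of order at least two, and suppose $P=\nabla^2\psi\succeq\kappa\,\mathrm{Id}$ with $\kappa>0$. For skew-symmetric $\Omega$, put
$$\mathcal N(\Omega)=\mathbb E\operatorname{tr}(\Omega^\top P\Omega),\qquad\beta=P\Omega+\Omega P,$$
$$(T\Omega)_{abc}=\partial_a\beta_{bc}+\partial_b\beta_{ca}+\partial_c\beta_{ab}.$$
The tensor $\nabla P$ is symmetric. Its contractions with skew matrices therefore vanish, and its contributions to $T\Omega$ cancel in pairs. For $\Omega\in C_c^\infty$, two integrations by parts give
$$\mathbb E\langle P\delta\Omega,\delta\Omega\rangle=\mathcal N(\Omega)+\mathbb E\sum_{i,j,a,b}P_{ij}\,\partial_b\Omega_{ia}\,\partial_a\Omega_{jb}.$$

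At a given point, choose coordinates in which $P=\mathrm{diag}(s_i)$. In the last sum, terms with $a=b$ are nonnegative, and terms with $i\in\{a,b\}$ vanish. A triple of distinct indices, say $\{1,2,3\}$, contributes $-2Q(0)$, where
$$Q(t)=\sum_{\rm cyclic}s_1(y_2-t)(y_3-t),\qquad(y_1,y_2,y_3)=(\partial_1\Omega_{23},\partial_2\Omega_{31},\partial_3\Omega_{12}).$$
This quadratic is nonpositive at the median of the $y_i$, so its discriminant is nonnegative. Also $Q'(0)=-(T\Omega)_{123}$. Hence $Q(0)\le(T\Omega)_{123}^2/(12\kappa)$, and
$$\mathcal N(\Omega)\le\mathbb E\langle P\delta\Omega,\delta\Omega\rangle+\kappa^{-1}\mathbb E|T\Omega|^2.\tag{10}$$
By cutoff and Friedrichs' mollification lemma, $C_c^\infty$ is dense in the joint graph norm of the first-order operators $\delta$ and $T$. So (10) holds whenever $\Omega,\delta\Omega,T\Omega\in L^2$.

Given a skew $\Omega_0\in C_c^\infty$, let $\Omega$ minimize $\mathcal N$ among skew $L^2$ solutions of $\delta\Omega=\delta\Omega_0$. For a totally antisymmetric $\Theta\in C_c^\infty$, the field $\sum_b\delta_b\Theta_{iab}$ lies in the kernel of $\delta$. The minimizer is $\mathcal N$-orthogonal to all these fields, which means that $T\Omega=0$. Thus
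$$\mathcal N(\Omega)\le\mathbb E\langle P\delta\Omega_0,\delta\Omega_0\rangle.$$

**Step 2: a fourth-order inequality.** Let $A$ be a constant symmetric matrix, and write $\partial_A=\sum A_{ab}\partial_a\partial_b$. Integration by parts gives
$$\mathbb E\langle PAx,Ax\rangle=\mathbb E\operatorname{tr}(APA)+\mathbb E\,\partial_A^2\psi,\qquad\mathbb E\langle PAx,\delta\Omega\rangle=\mathbb E\operatorname{tr}(AP\Omega).$$
For $\xi=Ax+\delta\Omega_0$, Step 1 now yields
$$\mathbb E\langle P\xi,\xi\rangle\ge\mathbb E\,\partial_A^2\psi+\mathbb E\operatorname{tr}\big((A+\Omega)^\top P(A+\Omega)\big)\ge\int\psi\,\partial_A^2\gamma\,dx.\tag{11}$$

**Step 3: concavity in the covariance.** For a positive probability vector $p\in\mathbb R^q$ and $\Sigma\succeq0$, define
$$\Lambda(b,\Sigma)=\mathbb E\max_i\big((\Sigma^{1/2}x)_i+b_i\big),\qquad W(p,\Sigma)=\inf_b\{\Lambda(b,\Sigma)-p\cdot b\}.$$
The function $W$ is continuous in $\Sigma$, uniformly in $p$. By Kantorovich duality, it equals $w(V)$ when $V$ takes values with Gram matrix $\Sigma$ and probabilities $p$.

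Let $\Sigma\succ0$, let $v_i$ be the rows of $\Sigma^{1/2}$, and let $b$ be optimal. The function $\psi(x)=\max_i(\langle v_i,x\rangle+b_i)$ is affine on convex cells $C_i$. Let $S_{ij}$ be their interfaces, with normals $n_{ij}=(v_i-v_j)/|v_i-v_j|$. The matrix $\mathcal L=\nabla_b^2\Lambda$ satisfies
$$a^\top\mathcal La=\sum_{i<j}\frac{(a_i-a_j)^2}{|v_i-v_j|}\int_{S_{ij}}\gamma,$$
so it is positive definite on $\mathbf 1^\perp$. We take inverses on that subspace. The implicit function theorem, the heat equation and homogeneity in $\Sigma$ give
$$\nabla_p^2W=-\mathcal L^{-1},\qquad\nabla_\Sigma W=\mathcal L/2,\qquad\operatorname{tr}(\mathcal L\Sigma)=W.\tag{12}$$
Along $\Sigma_t=\Sigma^{1/2}(\mathrm{Id}+2tA)\Sigma^{1/2}$, differentiation of the minimum gives
$$W''(0)=\int\psi\,\partial_A^2\gamma-m^\top\mathcal L^{-1}m,\qquad m_i=\int_{C_i}\partial_A\gamma.$$

Apply (11) to a Gaussian mollification of $\psi$ plus $\kappa|x|^2/2$, and pass to the limit. For every $\xi=Ax+\delta\Omega_0$ we obtain
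$$\int\psi\,\partial_A^2\gamma\le\sum_{i<j}|v_i-v_j|\int_{S_{ij}}\langle\xi,n_{ij}\rangle^2\gamma.$$
The right side is a squared Hilbert norm of the normal trace of $\xi$. Let $\zeta$ have least norm in the closure of these traces.

Then $\zeta$ is orthogonal to the trace of every $\delta\Omega_0$. Since $\gamma\,\delta\Omega_0=-\operatorname{div}(\gamma\Omega_0)$, the vector measure with surface density $|v_i-v_j|\zeta n_{ij}$ on $S_{ij}$ is curl-free. It is therefore the gradient of a function that equals a constant $a_i$ on each cell. This means $\zeta=(a_i-a_j)/|v_i-v_j|$ on $S_{ij}$, so $\|\zeta\|^2=a^\top\mathcal La$.

By orthogonality, $\|\zeta\|^2$ also equals the inner product of $\zeta$ with the trace of $Ax$. By the divergence theorem, that product is $a\cdot m$. Hence
$$\int\psi\,\partial_A^2\gamma\le\|\zeta\|^2=2a\cdot m-a^\top\mathcal La\le m^\top\mathcal L^{-1}m.$$
Thus $W(p,\cdot)$ is concave.

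**Step 4: heat flow.** Suppose first that $H$ takes finitely many values, on sets $A_1,\dots,A_q\subset\mathbb R^d$ of positive measure. Fix $\Sigma\succ0$. For $t<1$, put
$$p_i(t,z)=\Pr[z+\sqrt{1-t}\,Z\in A_i],\qquad M_i=\mathbb E[Z;\ z+\sqrt{1-t}\,Z\in A_i].$$
Let $M$ have rows $M_i$, so that $\nabla_zp=M/\sqrt{1-t}$. Put $U=\mathcal L^{-1}M$ and $e=\operatorname{tr}(M^\top\mathcal L^{-1}M)$.

The number $e$ is the correlation of $Z$ with a random row of $U$ whose index has law $p$. By concavity and (12),
$$e\le W(p,UU^\top)\le W(p,\Sigma)+\tfrac12\operatorname{tr}\big(\mathcal L(UU^\top-\Sigma)\big)=\tfrac12\big(W(p,\Sigma)+e\big).$$
So $e\le W(p,\Sigma)$.

For Brownian motion $B_t$, Itô's formula shows that $W(p(t,B_t),\Sigma)$ has drift $-e/(2(1-t))$. This process is bounded, so dividing it by $\sqrt{1-t}$ gives a submartingale on $[0,1)$. Let $\Sigma$ tend to the Gram matrix of the values of $H$. We obtain
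$$w(H(Z))\le\frac{\mathbb E_{B_t}\,w\big(H(B_t+\sqrt{1-t}\,Z)\big)}{\sqrt{1-t}},$$
where the inner $w$ is computed with $B_t$ fixed.

Since $|w(V)-w(V')|\le\sqrt m\,\|V-V'\|_2$ for vectors in $\mathbb R^m$, this extends to all $H\in L^2(\nu_d)$. For $H\in C_c^\infty$, Taylor's formula and translation invariance of $w$ show that the right side tends to $\mathbb E\|\nabla H(Z)\|_*$ as $t\to1$. Here we use $w(AZ)=\|A\|_*$. Density of $C_c^\infty$ in the Gaussian Sobolev space completes the proof. ∎
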